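\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\NN}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Sampling formulas for neural networks in non-metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
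Galimberti proved that a continuous function on a quasi-Polish space $\X$ can be approximated on a given compact set, to a given accuracy, by a shallow neural network. The network depends on the function, the compact set and the accuracy. We study when these dependences can be removed. We construct one sequence of finite-dimensional neurons $\nu_j$ and one sequence of points $x_j$ such that $g=\sum_j\nu_j\,g(x_j)$ for every bounded continuous map $g$ from $\X$ to any locally convex space. On an arbitrary quasi-Polish space the series converges uniformly on countably many prescribed compact sets. It can be made to converge uniformly on all compact sets if $\X$ has what we call a faithful gauge. Spaces of distributions, of signed measures and of weakly continuous paths have one, and so does $L^1$ with its weak topology. For Tychonoff spaces the condition is equivalent to the existence of a convergent continuous interpolation rule of any kind. We also characterize, on every quasi-Polish space, the continuous functions that are limits of a sequence of networks. For the weak topology of a separable Banach space with no copy of $\ell^1$, the formula holds exactly when the sensors span a dense subspace of the dual. For the weak topology of $C[0,1]$, no stable finitely parametrized architecture is sequentially dense.
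\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The classical universal approximation theorem \cite{Cybenko,Hornik,Leshno} says that networks with one hidden layer and a continuous non-polynomial activation are dense in $C(\R^d)$ for uniform convergence on compact sets. This topology is metrizable. Hence each continuous function is the limit of a single sequence of networks, and nobody needs to know in advance where the inputs will lie.

Building on \cite{BDG}, Galimberti \cite{G} extended the density statement to quasi-Polish spaces in the sense of Jakubowski's condition \cite{Jakubowski}. These are the topological spaces $\X$ with a continuous injection $F$ into the Hilbert cube $\Q\subset V=\ell^2(\N)$. His main theorem \cite[Theorem 4.2]{G} assumes that $\sigma:V\to V$ is continuous, bounded and sigmoidal in a suitable sense. For every $g\in C(\X)$, compact $K\subset\X$ and $\varepsilon>0$, it provides a network with
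\[
\sup_{x\in K}\Big|g(x)-\sum_{j=1}^J\langle\phi_j,\sigma(A_jF(x)+b_j)\rangle\Big|<\varepsilon .
\]
Here all the weights depend on $g$, $K$ and $\varepsilon$. The space $C(\X)$ is in general not metrizable, so the theorem does not produce a sequence converging to $g$.

In this paper we strengthen it to an exact \emph{sampling formula}
\begin{equation}\label{eq:formula}
g(x)=\sum_{j=1}^\infty\langle\phi_j,\sigma(A_jF(x)+b_j)\rangle\,g(x_j).
\end{equation}
The points $x_j$ and the finite-dimensional weights are chosen once, for all bounded continuous maps $g$ into all locally convex spaces. Our results are the following.

\begin{enumerate}
\item For every $\X$ and every $F$, formula \eqref{eq:formula} can be arranged to hold uniformly on each of countably many prescribed compact sets. This already contains \cite[Theorem 4.2, Corollary 4.4 and Proposition 4.5]{G}. If $\X$ has a \emph{faithful gauge} (Definition \ref{def:gauge}), one formula holds uniformly on every compact set (Theorem \ref{thm:main}).
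\item For every $\X$ and every $F$, we characterize the continuous functions that are limits of a sequence of networks, uniformly on every compact set (Theorem \ref{thm:one}).
\item On a Tychonoff space with a countable $k$-network, sequential density, the sampling formula and the existence of a faithful gauge are equivalent. They hold for a suitable $F$ (Theorem \ref{thm:network}).
\item For the weak topology of a Banach space, the formula holds if the dual is separable, if there is an unconditional basis, and for $L^1$. If the space is separable and contains no copy of $\ell^1$, we determine exactly which linear sensors can be used (Theorems \ref{thm:weak} and \ref{thm:l1}).
\item The hypothesis is sharp. On a Tychonoff space, a faithful gauge exists as soon as some continuous interpolation rule converges, whether linear or not (Theorem \ref{thm:converse}). For the weak topology of $C[0,1]$, where the theorem of \cite{G} applies, no stable architecture reaches all continuous functions, even by iterated limits of sequences (Theorem \ref{thm:obstruction}).
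\end{enumerate}

The difficulty is that a network sees its input only through $F$, whose inverse is continuous on each compact set but need not be continuous globally. A sample point that is near the input in the Hilbert cube may therefore be far from it in $\X$. A gauge remedies this by giving each sample point its own scale of nearness. Our networks imitate a nearest-neighbour rule for these scales. The results are qualitative, and we give no bounds on the number of neurons.

\subsection{Related literature and comparison with other results}

Since \cite{G}, density on a given compact set has been studied for other activations \cite{BX}, for general topological inputs \cite{Ismailov}, and for maps between topological vector spaces \cite{OP,Zappala}. For the architectures of \cite{BDG,G} there are also $L^p$ results \cite{GLp} and a constructive approach through ridgelet transforms \cite{Sonoda}.

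The closest work concerns approximating sequences that do not depend on the compact set. Schwab, Stein and Zech \cite{SSZ} obtained them on separable Hilbert spaces. G\"odeke and Fernsel \cite{GF} showed that this property is strictly stronger than density. They established it for encoder--decoder networks on normed and metric spaces with a suitable approximation property. Liu and Shen \cite{LS} obtain series expansions of operators between normed spaces that converge on every compact set. All these results have metric inputs, for which sampling operators built from partitions of unity are also classical (see e.g.\ \cite{Akbarov}). Our contribution is the non-metric case, with necessary and sufficient conditions and with obstructions valid for all stable architectures.

Several ideas come from topology and Banach space theory. Theorem \ref{thm:one} is an analogue, for compact convergence, of the Lebesgue--Hausdorff description of the first Baire class and of its $\varepsilon$--$\delta$ form in \cite{LTZ}. Corollary \ref{cor:seq} is the corresponding analogue of Velichko's criterion for pointwise convergence \cite{Velichko}. Countable $k$-networks are due to Michael \cite{Michael}, whose results imply that $C(\X)$ has some countable sequentially dense subset when $\X$ is regular and has such a network. Faithful gauges are a version, relative to $F$, of Lutzer's $k$-semistratifiability \cite{Lutzer}. We pass from a sequence of operators to a series by Pe{\l}czy\'nski's device of repeating small blocks \cite{Pelczynski}. Finally, a Banach space with no copy of $\ell^1$ is known to have a countable $k$-network for its weak topology exactly when its dual is separable \cite{BBK,GKKM}. Theorems \ref{thm:l1} and \ref{thm:obstruction} show that the weaker requirement of sequential approximation has the same dividing line.

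\subsection{Outline}
Section \ref{sec:prelim} introduces gauges, gives examples and recalls the networks. Section \ref{sec:arch} constructs the sampling architectures. Section \ref{sec:main} contains the approximation theorems, and Section \ref{sec:nec} the converse and the obstructions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
\begin{itemize}
\item Vector spaces are real. The letter $E$ denotes a locally convex space and $p$ a continuous seminorm on it. A map $g$ into $E$ is bounded if every $p\circ g$ is bounded.
\item $V=\ell^2(\N)$ and $\Q=\{z\in V;\,0\le z_i\le1/i\}$. We write $\Pi_N$ for the projection onto the first $N$ vectors of a fixed orthonormal basis of $V$.
\item $\X$ is a quasi-Polish space with a continuous injection $F=(f_i):\X\to\Q$. A sequence of continuous real functions $h_i$ that separates points defines such an injection by $f_i=(1+\tanh h_i)/(2i)$. We assume that $\X$ is infinite, since Lemma \ref{lem:finite} settles the finite case.
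\item $d(x,y)=\norm{F(x)-F(y)}$. This is a separable metric, and its topology is the weakest one making all $f_i$ continuous. The terms \emph{$F$-open}, \emph{$F$-closed} and \emph{$F$-continuous} refer to $d$. Unqualified terms refer to the original topology. The two topologies agree on compact sets, so compact sets are metrizable and $F$-closed.
\item A sequence of maps converges \emph{compactly} if it converges uniformly on every compact subset of $\X$. \emph{Sequentially dense} and \emph{sequentially closed} refer to this convergence.
\item A cozero set is a set $\{g\neq0\}$ with $g\in C(\X)$. A family $\mathcal P$ of subsets of $\X$ is a \emph{$k$-network} if, whenever a compact set $K$ lies in an open set $U$, there is $P\in\mathcal P$ with $K\subset P\subset U$.
\end{itemize}

\subsection{Gauges on quasi-Polish spaces}

\begin{definition}\label{def:gauge}
A \emph{gauge} is a sequence of functions $r_m:\X\to(0,1/m]$ with $r_{m+1}\le r_m$. No regularity is required. An ordered pair $(x,y)$ is \emph{$m$-close} if $d(x,y)<r_m(y)$. The gauge is \emph{faithful on a compact set $K$} if, for all $x_m,x\in K$ and $y_m\in\X$,
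\[
x_m\to x\ \text{ and }\ (x_m,y_m)\text{ is $m$-close for every }m\quad\Longrightarrow\quad y_m\to x .
\]
It is \emph{faithful} if it is faithful on every compact set.
\end{definition}

A convergent sequence together with its limit is compact. Hence a gauge is faithful exactly when the implication holds for all convergent sequences in $\X$. Any positive functions $s_m$ on $\X$ \emph{generate} the gauge $r_m=\min\{1/m,s_1,\dots,s_m\}$. Given a gauge and $g:\X\to E$, put
\[
\omega_m(g,K,p)=\sup\{p(g(x)-g(y));\ x\in K,\ y\in\X,\ (x,y)\text{ is $m$-close}\}.
\]
This quantity does not increase with $m$. The gauge \emph{controls} $g$ if $\omega_m(g,K,p)\to0$ for all compact $K$ and all $p$.

\begin{lemma}\label{lem:modulus}
Suppose that a gauge is faithful on $K$.
\begin{enumerate}
\item $\omega_m(g,K,p)\to0$ for all $E$, $p$ and $g\in C(\X,E)$.
\item If $K'\subset K$ is compact and $U\supset K'$ is open, there is $m$ such that $y\in U$ for every $m$-close pair $(x,y)$ with $x\in K'$.
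\end{enumerate}
\end{lemma}

\begin{proof}
If (1) fails, there are $\varepsilon>0$ and $m$-close pairs $(x_m,y_m)$ with $x_m\in K$ and $p(g(x_m)-g(y_m))>\varepsilon$. If (2) fails, there are $m$-close pairs with $x_m\in K'$ and $y_m\notin U$. In either case a subsequence $x_{m_k}$ converges to a point $x$ of $K$, respectively $K'$. The pair $(x_{m_k},y_{m_k})$ is $k$-close, so $y_{m_k}\to x$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $P_1,P_2,\dots$ be $F$-closed. There is a gauge such that
\begin{equation}\label{eq:closed}
i\le m,\quad x\in P_i,\quad (x,y)\text{ is $m$-close}\quad\Longrightarrow\quad y\in P_i .
\end{equation}
It is faithful on each $P_i$ that is compact. It is faithful if the $P_i$ form a $k$-network.
\end{lemma}

\begin{proof}
Let $s_i(y)=d(y,P_i)$ if $P_i$ is non-empty and $y\notin P_i$, and let $s_i(y)=1$ otherwise. The generated gauge satisfies \eqref{eq:closed}. Let $x_m\to x$ and let $(x_m,y_m)$ be $m$-close, so that $d(y_m,x)\to0$. If all $x_m$ lie in a compact $P_i$, then $y_m\in P_i$ for $m\ge i$, and hence $y_m\to x$. If the $P_i$ form a $k$-network and $U$ is an open neighbourhood of $x$, then a tail of $(x_m)$ lies in some $P_i\subset U$. By \eqref{eq:closed}, so does a tail of $(y_m)$.
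\end{proof}

\begin{lemma}\label{lem:initial}
Let $\X_k$, $k\in\N$, be quasi-Polish spaces with metrics $d_k$ and faithful gauges. Suppose that the topology of $\X$ is induced by maps $\pi_k:\X\to\X_k$ that are also continuous from $d$ to $d_k$. Then $\X$ has a faithful gauge.
\end{lemma}

\begin{proof}
Choose $s_m(y)>0$ so that $d(x,y)<s_m(y)$ makes $(\pi_kx,\pi_ky)$ $m$-close for all $k\le m$. If $x_m\to x$ and $(x_m,y_m)$ is $m$-close for the generated gauge, then $\pi_ky_m\to\pi_kx$ for every $k$.
\end{proof}

In particular, faithful gauges pass to subspaces and countable products, and they survive when the separating sequence is enlarged.

\subsection{Examples of faithful gauges}

If $F$ is a topological embedding, every gauge is faithful. This covers separable metric spaces, with the distances from a dense sequence as separating functions. The next examples go beyond metrizable spaces. Weak topologies of Banach spaces are treated in Subsection \ref{subsec:weak}.

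\begin{example}[Dual spaces and distributions]
Suppose that there are compact sets $P_1,P_2,\dots$ such that every compact subset of $\X$ lies in one of them. Lemma \ref{lem:closed} then gives a faithful gauge for every $F$. By the Banach--Steinhaus and Alaoglu theorems, this applies to the weak-star dual of any separable Fr\'echet space, for instance to $L^\infty[0,1]$ and $\mathcal S'(\R^d)$.

The weak-star topology of $\mathcal D'(\R^d)$ is induced by restriction to the Fr\'echet spaces $\mathcal D_k$ of test functions supported in $[-k,k]^d$. Use as separating functions the evaluations at a dense sequence in each $\mathcal D_k$. Lemma \ref{lem:initial} gives a faithful gauge.
\end{example}

\begin{example}[Weakly continuous paths]
Let $\X$ be the space of weakly continuous paths $x:[0,1]\to V$, with the seminorms $\sup_t\abs{(x(t),v)_V}$, $v\in V$. Write $x^k$ for the $k$-th coordinate of $x$, and use the separating functions $x^k(t)$ with $t$ rational. For $i,k\in\N$ and polynomials $q$ with rational coefficients, the sets
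\[
\{x;\ \sup\nolimits_t\norm{x(t)}\le i\},\qquad\{x;\ \norm{x^k-q}_\infty\le1/i\}
\]
are $F$-closed. Apply Lemma \ref{lem:closed} to them. If $x_m\to x$, the paths $x_m$ are uniformly bounded by the Banach--Steinhaus theorem, and $x_m^k\to x^k$ uniformly for each $k$. If $(x_m,y_m)$ is $m$-close, \eqref{eq:closed} transfers both properties to $(y_m)$. Hence $y_m\to x$, and the gauge is faithful.
\end{example}

\begin{example}[Signed measures]
Let $Y$ be a complete separable metric space. Let $\X$ be the space of finite signed Borel measures on $Y$, with the weak topology induced by $C_b(Y)$. Fix a metrizable compactification $\bar Y$. Let $G$ range over $Y$ and the complements of finite unions of closed balls with rational radii and centres in a countable dense set. For each $G$ take a dense sequence in
\[
\{h\in C(\bar Y);\ \abs h\le1,\ h=0\text{ on }Y\setminus G\},
\]
and use the integrals of all these functions as the separating sequence. The total variation $\abs\mu(G)$ is a supremum of such integrals. So the sets $\{\mu;\,\abs\mu(G)\le q\}$, with $q$ rational, are $F$-closed, and we apply Lemma \ref{lem:closed} to them.

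Let $\mu_m\to\mu$ and let $(\mu_m,\lambda_m)$ be $m$-close. By Prokhorov's theorem \cite[Theorem 8.6.2]{Bogachev}, the measures $\abs{\mu_m}$ are bounded and uniformly tight. By \eqref{eq:closed}, the $\abs{\lambda_m}$ are bounded. Moreover, for each $\varepsilon>0$, finitely many $\varepsilon$-balls carry all but $\varepsilon$ of $\abs{\lambda_m}$ for all large $m$, and hence, after adding balls, for all $m$. Since $Y$ is complete, the $\abs{\lambda_m}$ are uniformly tight. Boundedness and $d(\lambda_m,\mu)\to0$ give convergence against $C(\bar Y)$. Tightness and Tietze's theorem extend it to $C_b(Y)$. Thus the gauge is faithful.
\end{example}

\subsection{Infinite-dimensional neural networks}

Following \cite{BDG,G}, a \emph{neuron} is a function
\[
x\mapsto\langle\phi,\sigma(AF(x)+b)\rangle,\qquad\phi\in V',\ A\in\mathcal L(V),\ b\in V .
\]
We call it \emph{finite} if $\phi=\phi\circ\Pi_N$, $A=\Pi_NA\Pi_N$ and $b=\Pi_Nb$ for some $N$. It then has finitely many parameters. A \emph{(finite) network} is a finite sum of (finite) neurons. An $E$-valued network is a finite sum of neurons multiplied by vectors of $E$. Throughout the paper we make the following assumption.

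\begin{Assumption}\label{ass}
The map $\sigma:V\to V$ is continuous, and the functions $z\mapsto\langle\phi,\sigma(Az+b)\rangle$ span a dense subspace of $C(\Q)$.
\end{Assumption}

Density is plainly necessary, as $\X=\Q$ shows. It holds whenever one of the functions $s(t)=\langle\phi,\sigma(tv+b)\rangle$ is not a polynomial. Indeed, rank-one operators then produce all functions $s(\ell(z)+\theta)$ with $\ell\in V'$ and $\theta\in\R$. By \cite{Leshno}, their closed span contains every continuous function of finitely many coordinates, and such functions are dense in $C(\Q)$. In particular, every bounded non-constant continuous $\sigma$ satisfies Assumption \ref{ass}. This includes the activations of \cite[Theorem 4.2]{G}.

Neurons are bounded and $F$-continuous, and a scalar multiple of a finite neuron is a finite neuron.

\begin{lemma}\label{lem:finite}
Let $u\in C(\Q)$, let $S\subset\X$ be finite and let $\eta>0$. There is a finite network $\NN$ with $\abs{\NN-u\circ F}\le\eta$ on $\X$ and $\NN=u\circ F$ on $S$.
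\end{lemma}

\begin{proof}
If $N_k\to\infty$ and $z_k\to z$ in $\Q$, then $\Pi_{N_k}A\Pi_{N_k}z_k+\Pi_{N_k}b\to Az+b$ and $\phi\circ\Pi_{N_k}\to\phi$ in norm. Since $\sigma$ is continuous and $\Q$ is compact, the truncations of a neuron converge to it uniformly on $\Q$. So the finite networks, regarded as functions on $\Q$, form a dense subspace of $C(\Q)$. Restriction from this subspace to $\R^{F(S)}$ has dense range. It is therefore onto and has a bounded linear right inverse. Approximate $u$ closely and use this inverse to correct the values on $F(S)$.
\end{proof}

\section{Quasi-Polish sampling architectures}\label{sec:arch}

Fix a gauge, not necessarily faithful. For $y\in\X$, a non-empty finite set $S\subset\X$ and $z\in\Q$, put
\[
\delta_y(z)=\sum_{m=1}^\infty2^{-m}\min\Big\{1,\frac{\norm{z-F(y)}}{r_m(y)}\Big\},\qquad\delta_S=\min_{y\in S}\delta_y .
\]
The function $\delta_y$ is continuous and vanishes exactly at $F(y)$. If $\delta_y(F(x))<2^{-m}$, then $(x,y)$ is $m$-close. For $y\in S$ define
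\[
u_{S,y}=\frac{(2\delta_S-\delta_y)_+}{\sum_{y'\in S}(2\delta_S-\delta_{y'})_+}\qquad\text{on }\Q\setminus F(S).
\]
The denominator is at least $\delta_S>0$. Near $F(y_0)$, where $y_0\in S$, only the term with $y'=y_0$ is non-zero. Hence $u_{S,y}$ extends continuously to $\Q$, with value $1$ at $F(y)$ and value $0$ at the other points of $F(S)$. These functions are non-negative and have sum $1$, and $u_{S,y}(z)>0$ implies $\delta_y(z)\le2\delta_S(z)$.

\begin{lemma}\label{lem:design}
There are distinct points $a_1,a_2,\dots\in\X$ such that the sets $D_n=\{a_1,\dots,a_n\}$ have the following property. For every compact $K$ and every $m$ there is $n=n(K,m)$ such that, for all finite $S\supset D_n$, $x\in K$ and $y\in S$,
\[
u_{S,y}(F(x))>0\quad\Longrightarrow\quad(x,y)\text{ is $m$-close}.
\]
\end{lemma}

\begin{proof}
For fixed $m$, the $F$-open sets $\{x;\,\delta_y(F(x))<2^{-m-1}\}$, $y\in\X$, cover $\X$. Since $d$ is a separable metric, countably many centres $y$ suffice. Let $(a_n)$ enumerate a countably infinite set containing these centres for all $m$. By compactness, there is $n$ with $\delta_{D_n}\circ F<2^{-m-1}$ on $K$. For $S\supset D_n$ and $x\in K$, the inequality $u_{S,y}(F(x))>0$ now gives $\delta_y(F(x))\le2\delta_S(F(x))<2^{-m}$.
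\end{proof}

Next fix a \emph{weight}, that is, an arbitrary function $w:\X\to[1,\infty)$. The points $a_n$ do not depend on it. By Lemma \ref{lem:finite}, choose finite networks $\NN_{S,y}$ that agree with $u_{S,y}\circ F$ on $S$ and satisfy
\begin{equation}\label{eq:error}
\abs{\NN_{S,y}-u_{S,y}\circ F}\le\frac1{3\abs S^2w(y)}\qquad\text{on }\X .
\end{equation}
For $g:\X\to E$, define the \textbf{sampling network}
\[
T_Sg=\sum_{y\in S}\NN_{S,y}\,g(y).
\]
It agrees with $g$ on $S$. Since the $u_{S,y}$ are non-negative with sum $1$, Lemma \ref{lem:design} and \eqref{eq:error} give
\begin{equation}\label{eq:bound}
\sup_{x\in K}p\big(T_Sg(x)-g(x)\big)\le\omega_m(g,K,p)+\frac1{\abs S}\max_{y\in S}\frac{p(g(y))}{w(y)},\qquad S\supset D_{n(K,m)} .
\end{equation}

\begin{proposition}\label{prop:series}
Given a gauge and a weight, there are finite neurons $\nu_j$ and points $x_j\in\{a_1,a_2,\dots\}$ with the following property. Let $g:\X\to E$, a compact set $K$ and a seminorm $p$ satisfy
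\[
\omega_m(g,K,p)\to0,\qquad C:=\sup_n\frac{p(g(a_n))}{w(a_n)}<\infty .
\]
Then $\sup_{x\in K}p\big(g(x)-\sum_{j\le J}\nu_j(x)g(x_j)\big)\to0$ as $J\to\infty$.
\end{proposition}

\begin{proof}
Put $T_n=T_{D_n}$ and $T_0=0$. Expanding the networks, we can write
\[
T_ng-T_{n-1}g=\sum_{i=1}^{k_n}\nu_{n,i}\,g(x_{n,i}),
\]
where the finite neurons $\nu_{n,i}$ and the points $x_{n,i}\in D_n$ do not depend on $g$. Choose $M_n\in\N$ with
\[
\frac1{M_n}\sum_{i=1}^{k_n}\norm{\nu_{n,i}}_\infty\,w(x_{n,i})\le\frac1n .
\]
Let the $n$-th block be the list $(\nu_{n,i}/M_n,x_{n,i})_{i\le k_n}$ repeated $M_n$ times. Concatenate the blocks to obtain $(\nu_j,x_j)_{j\in\N}$. A partial sum that ends in the $n$-th block has the form $(1-t)T_{n-1}g+tT_ng+R$, where $0\le t\le1$ and $p(R)\le C/n$ on $\X$. The claim follows from \eqref{eq:bound}.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The sampling theorem for quasi-Polish spaces}

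\begin{theorem}\label{thm:main}
Let $\X$ be a quasi-Polish space with injection $F$, let $\sigma$ satisfy Assumption \ref{ass}, and let $w$ be a weight. Let $\mathcal K$ be any countable family of compact subsets of $\X$. If $\X$ has a faithful gauge, $\mathcal K$ may instead be the family of all compact subsets.

Then there are finite neurons $\nu_j$, points $x_j$, finite sets $D_1\subset D_2\subset\cdots$ and finite networks $\NN_{S,y}$ such that the following hold for every $K\in\mathcal K$.
\begin{enumerate}
\item For every locally convex space $E$ and every $g\in C(\X,E)$ with $g/w$ bounded,
\[
g=\sum_{j=1}^\infty\nu_j\,g(x_j)\qquad\text{uniformly on }K.
\]
\item For the same maps $g$, the network $T_Sg=\sum_{y\in S}\NN_{S,y}\,g(y)$ interpolates $g$ on $S$. Moreover, $T_{S_n}g\to g$ uniformly on $K$ for all finite sets $S_n\supset D_n$.
\item Let $\rho_n(x)$ be the first point $y\in D_n$ that maximizes $\NN_{D_n,y}(x)$. For every topological space $\Y$ and every $g\in C(\X,\Y)$, the finite-valued Borel maps $g\circ\rho_n$ converge to $g$ on $K$ in the compact-open sense. That is, if $K'\subset K$ is compact and $O\supset g(K')$ is open, then $g(\rho_n(K'))\subset O$ for all large $n$.
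\end{enumerate}
\end{theorem}

\begin{proof}
There is a gauge that is faithful on every $K\in\mathcal K$, by Lemma \ref{lem:closed} in the first case and by hypothesis in the second. Carry out the construction of Section \ref{sec:arch} with it. By Lemma \ref{lem:modulus}(1), $\omega_m(g,K,p)\to0$ for all continuous $g$. So (1) follows from Proposition \ref{prop:series}, and (2) from \eqref{eq:bound}.

For (3), the map $\rho_n$ is Borel because its fibres are defined by finitely many inequalities between continuous functions. At each $x$, some $u_{D_n,y}(F(x))$ is at least $1/n$. By \eqref{eq:error}, it follows that $u_{D_n,\rho_n(x)}(F(x))\ge1/(3n)>0$. Hence $(x,\rho_n(x))$ is $m$-close for $x\in K$ and $n\ge n(K,m)$. Apply Lemma \ref{lem:modulus}(2) with $U=g^{-1}(O)$.
\end{proof}

\begin{remark}
Every continuous map is bounded on a compact set $K$. Applying (1) to the space $K$ therefore gives \cite[Theorem 4.2, Corollary 4.4 and Proposition 4.5]{G}. The neurons no longer depend on $g$, on $E$ or on the accuracy, and $\sigma$ need not be Lipschitz. Part (3) is a counterpart of \cite[Proposition 4.12]{G} with a different read-out and an arbitrary target. We make no claim about linear read-outs in spaces that are not locally convex.
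\end{remark}

From now on, we say that $(\X,F)$ \emph{has a sampling formula} if there are finite neurons $\nu_j$ and points $x_j$ such that $g=\sum_j\nu_j\,g(x_j)$ compactly for every bounded $g\in C(\X)$.

\subsection{Functions that are limits of a sequence of networks}

\begin{definition}
An \emph{exhaustion} of an open set $U$ is a sequence of $F$-closed sets $H_1\subset H_2\subset\cdots\subset U$ such that every compact subset of $U$ lies in some $H_m$. If one exists, $U$ is \emph{exhaustible}.
\end{definition}

\begin{theorem}\label{thm:one}
Let $\X$ be any quasi-Polish space with injection $F$. Let $E$ be a metrizable locally convex space and let $g\in C(\X,E)$. The following are equivalent.
\begin{enumerate}
\item[(a)] A sequence of $E$-valued networks converges compactly to $g$.
\item[(b)] A sequence of $F$-continuous maps converges compactly to $g$.
\item[(c)] Some gauge controls $g$.
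\item[(d)] $g=\sum_j\nu_j\,g(x_j)$ compactly, for some finite neurons $\nu_j$ and points $x_j$.
\item[(e)] The set $g(\X)$ is separable, and $g^{-1}(O)$ is exhaustible for every open $O\subset E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_1\le p_2\le\cdots$ generate the topology of $E$. The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are clear.

(b)$\Rightarrow$(c). Let $(g_n)$ be the given sequence. For each $y$ and $m$, choose $n\ge m$ with $p_m(g_n(y)-g(y))<1/m$. Then choose $s_m(y)>0$ such that $p_m(g_n(x)-g(y))<1/m$ whenever $d(x,y)<s_m(y)$. For the generated gauge and $m\ge k$,
\[
\omega_m(g,K,p_k)\le\frac1m+\sup_{n\ge m}\,\sup_{x\in K}p_k(g_n(x)-g(x)),
\]
which tends to $0$.

(c)$\Rightarrow$(d). Take the points $a_n$ of Lemma \ref{lem:design}. Put $w(a_n)=1+p_n(g(a_n))$, and $w=1$ elsewhere. Then $p_k(g(a_n))\le w(a_n)$ for $n\ge k$, so Proposition \ref{prop:series} applies to every $K$ and every $p_k$.

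(c)$\Rightarrow$(e). By (d), $g(\X)$ lies in the closed span of a sequence, so it is separable. For $U=g^{-1}(O)$ put
\begin{equation}\label{eq:exh}
H_m(U)=\{x\in\X;\ d(x,y)\ge r_m(y)\text{ for all }y\notin U\}.
\end{equation}
These sets are $F$-closed, increase with $m$ and lie in $U$. Let $K\subset U$ be compact. There are $k$ and $\varepsilon>0$ with $p_k(g(x)-v)\ge\varepsilon$ for all $x\in K$ and $v\notin O$. As soon as $\omega_m(g,K,p_k)<\varepsilon$, we have $K\subset H_m(U)$.

(e)$\Rightarrow$(c). Let $(v_l)$ be dense in $g(\X)$, and choose an exhaustion of each set
\[
U_{k,l}=\{x;\ p_k(g(x)-v_l)<1/k\}.
\]
Enumerate all terms of these exhaustions as $P_1,P_2,\dots$, and take the gauge of Lemma \ref{lem:closed}. Fix a compact set $K$ and $k\in\N$. Finitely many of the compact sets $\{x\in K;\,p_k(g(x)-v_l)\le1/(2k)\}$ cover $K$, and each of them lies in some $P_i\subset U_{k,l}$. By \eqref{eq:closed}, for large $m$ every $m$-close pair $(x,y)$ with $x\in K$ has both entries in one $U_{k,l}$. Thus $\omega_m(g,K,p_k)\le2/k$ for large $m$. Since $k$ is arbitrary and the seminorms increase, the gauge controls $g$.
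\end{proof}

\begin{corollary}\label{cor:seq}
The following are equivalent.
\begin{enumerate}
\item[(a)] Every bounded $g\in C(\X)$ is the compact limit of a sequence of networks.
\item[(b)] Every cozero set is exhaustible.
\item[(c)] The finite networks are sequentially dense in $C(\X,E)$ for every separable metrizable locally convex space $E$.
\end{enumerate}
\end{corollary}

\begin{proof}
Every cozero set is the cozero set of a bounded function. Continuous preimages of open subsets of a metrizable space are cozero sets. Now apply Theorem \ref{thm:one}.
\end{proof}

\subsection{Spaces with a countable $k$-network}

Sequential density provides a gauge for each function separately. On a large class of spaces, this already forces one gauge to serve all functions.

\begin{theorem}\label{thm:network}
Let $\X$ be a quasi-Polish Tychonoff space with a countable $k$-network. For any injection $F$, the following are equivalent.
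\begin{enumerate}
\item[(a)] The networks are sequentially dense in $C(\X)$.
\item[(b)] $\X$ has a countable $k$-network of $F$-closed sets.
\item[(c)] $\X$ has a faithful gauge.
\item[(d)] $(\X,F)$ has a sampling formula.
\end{enumerate}
Every separating sequence can be enlarged to one for which these conditions hold.
\end{theorem}

\begin{proof}
Let $\mathcal P$ be a countable $k$-network. We may assume that it is closed under finite intersections. Since $\mathcal P$ is a countable network, $\X$ is hereditarily Lindel\"of. Each open set is thus a countable union of cozero sets, and so is a cozero set.

Lemma \ref{lem:closed}, Theorem \ref{thm:main} and Corollary \ref{cor:seq} give (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a). Assume (a), and let $K$ be a compact subset of an open set $U$. By Corollary \ref{cor:seq}, $U$ has an exhaustion $(H_n)$. Enumerate the members of $\mathcal P$ that contain $K$ and lie in $U$, with repetitions if needed. Let $P_n\in\mathcal P$ be the intersection of the first $n$ of them. Every neighbourhood of $K$ contains $P_n$ for all large $n$.

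Suppose that there is $z_n\in P_n\setminus H_n$ for every $n$. Then $K\cup\{z_n;\,n\in\N\}$ is a compact subset of $U$ that lies in no $H_n$, which is impossible. So $P_n\subset H_n$ for some $n$, and the $F$-closure of $P_n$ lies in $U$. The $F$-closures of the members of $\mathcal P$ therefore satisfy (b).

For the last statement, regularity implies that the closures of the members of $\mathcal P$ form a $k$-network. Each closure is the zero set of a continuous function. Adding these functions to the separating sequence gives (b).
\end{proof}

\subsection{Weak topologies of Banach spaces}\label{subsec:weak}

Let $B$ be a separable Banach space, and let $B_w$ denote $B$ with its weak topology. By \emph{sensors} we mean a sequence in $B'$ that separates points, and $Z$ denotes its linear span. The sensors define an injection $F$, for which $d$ induces the weak topology generated by $Z$. By \cite{G}, the networks are dense in $C(B_w)$ for every choice of sensors.

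We shall use two standard facts. First, every weakly open set is a countable union of basic weakly open sets, because the norm topology is hereditarily Lindel\"of. The second is the following consequence of Schur's theorem.

\begin{lemma}\label{lem:schur}
Let $Q_k$ be the projections of an unconditional Schauder decomposition of $B$, and let $R_n=Q_1+\dots+Q_n$. Then $\psi\circ R_n\to\psi$ compactly on $B_w$ for every $\psi\in B'$.
\end{lemma}

\begin{proof}
By unconditionality, $x\mapsto(\psi(Q_kx))_k$ is a bounded operator into $\ell^1$. By Schur's theorem it maps weakly compact sets to norm compact sets. The tails of the series are uniformly small on such sets.
\end{proof}

\begin{theorem}\label{thm:weak}
The space $B_w$ has a faithful gauge, and hence a sampling formula, in each of these cases:
\begin{enumerate}
\item $Z$ is norm dense in $B'$;
\item the sensors are the coordinate functionals of an unconditional basis;
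\item $B=L^1[0,1]$ and the sensors are the integrals over dyadic intervals.
\end{enumerate}
The same is then true of every subset of $B_w$.
\end{theorem}

\begin{proof}
In case (1) the closed balls of integer radius about $0$ are $F$-closed. Apply Lemma \ref{lem:closed} to them. If $x_m\to x$ weakly and $(x_m,y_m)$ is $m$-close, then $(y_m)$ is bounded and converges to $x$ against $Z$. Hence it converges weakly.

In case (2) let $R_n$ be the basis projections, and in case (3) the dyadic conditional expectations. Each $R_n$ is continuous from $d$ to the norm, and $R_ny\to y$ in norm. Moreover, $\psi\circ R_n\to\psi$ compactly for every $\psi\in B'$. In case (2) this is Lemma \ref{lem:schur}. In case (3), $\psi\circ R_n$ is represented by $R_n\psi$, which converges to $\psi\in L^\infty$ boundedly and almost everywhere. Weakly compact subsets of $L^1$ are bounded and uniformly integrable, so Egorov's theorem gives the claim.

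For each $y$ and $m$, choose $n\ge m$ and then $s_m(y)>0$ such that $\norm{R_nx-y}<1/m$ whenever $d(x,y)<s_m(y)$. Let $x_m\to x$ in a weakly compact set $K$, and let $(x_m,y_m)$ be $m$-close for the generated gauge. Then
\[
\abs{\psi(y_m)-\psi(x_m)}\le\frac{\norm\psi}m+\sup_{n\ge m}\,\sup_K\abs{\psi\circ R_n-\psi}\longrightarrow0,
\]
so $y_m\to x$ weakly. Subsets are covered by Lemma \ref{lem:initial}.
\end{proof}

The next lemma is the source of our obstructions.

\begin{lemma}\label{lem:cauchy}
Let $(z_k)$ be a weakly Cauchy sequence in $B$. The set
\[
\mathcal G=\{g\in C(B_w);\ g(x+z_k)\to g(x)\text{ and }g(x-z_k)\to g(x)\text{ for all }x\in B\}
\]
is sequentially closed in $C(B_w)$. If every sensor tends to $0$ along $(z_k)$, then $\mathcal G$ contains all $F$-continuous functions.
\end{lemma}

\begin{proof}
Let $g_n\in\mathcal G$ converge compactly to $g\in C(B_w)$, and fix $x$. For each $k$, choose first $n_k\ge k$ and then $l_k\ge k$ with
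\[
\abs{g_{n_k}(x+z_k)-g(x+z_k)}<\frac1k,\qquad\abs{g_{n_k}(x+z_k-z_{l_k})-g_{n_k}(x+z_k)}<\frac1k .
\]
The points $x+z_k-z_{l_k}$ converge weakly to $x$. Compact convergence gives $g_{n_k}(x+z_k-z_{l_k})\to g(x)$, and hence $g(x+z_k)\to g(x)$. The other sign is symmetric. For the last statement, note that $d(x\pm z_k,x)\to0$.
\end{proof}

We use the theorem of Odell and Rosenthal \cite{OR}: if a separable Banach space $B$ contains no isomorphic copy of $\ell^1$, then every element of $B''$ is the weak-star limit of a sequence in $B$.

\begin{theorem}\label{thm:l1}
Let $B$ be separable and contain no isomorphic copy of $\ell^1$. A functional $\psi\in B'$ is the compact limit on $B_w$ of a sequence of networks if and only if it lies in the norm closure $\overline Z$. Consequently, each of the following is equivalent to $\overline Z=B'$: sequential density of the networks in $C(B_w)$, the existence of a faithful gauge, and the existence of a sampling formula.
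\end{theorem}

\begin{proof}
An element of $\overline Z$ is a limit of $F$-continuous functions, uniformly on bounded sets, so Theorem \ref{thm:one} applies to it. If $\psi\notin\overline Z$, choose $\xi\in B''$ with $\xi|_Z=0$ and $\xi(\psi)=1$. Let $z_k\in B$ converge to $\xi$ in the weak-star topology. The sequentially closed set $\mathcal G$ of Lemma \ref{lem:cauchy} contains every network. It does not contain $\psi$, since $\psi(z_k)\to1$.

Thus sequential density implies $\overline Z=B'$. Theorem \ref{thm:weak}(1), Theorem \ref{thm:main} and Corollary \ref{cor:seq} close the cycle of implications.
\end{proof}

\section{On the necessity of the gauge condition}\label{sec:nec}

\subsection{Arbitrary interpolation rules}

We now allow any method that turns finitely many samples continuously into a function of the features. It need not be linear or use networks.

\begin{definition}
A \emph{predictor} on a non-empty finite set $S\subset\X$ is a map $L:[-1,1]^S\times\X\to\R$ that is jointly continuous when $\X$ carries the metric $d$. For $g:\X\to[-1,1]$ we write $Lg=L(g|_S,\cdot)$. The predictor \emph{interpolates} if $L(v,y)=v_y$ for all $v$ and all $y\in S$.
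\end{definition}

\begin{theorem}\label{thm:converse}
Let $\X$ be a quasi-Polish Tychonoff space with any injection $F$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\X$ has a faithful gauge.
\item[(b)] The open sets have exhaustions $(H_m(U))$ such that $U\subset U'$ implies $H_m(U)\subset H_m(U')$.
\item[(c)] There are finite sets $D_n$ and interpolating predictors $L_S$, one for each $S$, such that $L_{S_n}g\to g$ compactly for all $g\in C(\X,[-1,1])$ and all finite $S_n\supset D_n$.
\end{enumerate}
If $\X$ has a countable $k$-network, or if $\X=B_w$ for a separable Banach space $B$, they are also equivalent to each of the following.
\begin{enumerate}
\item[(d)] $(\X,F)$ has a sampling formula.
\item[(e)] There are predictors $L_n$ with $L_ng\to g$ compactly for all $g\in C(\X,[-1,1])$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The sets \eqref{eq:exh} are monotone in $U$. They form exhaustions by Lemma \ref{lem:modulus}(2).

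(b)$\Rightarrow$(a). The set $W_m(y)=\X\setminus H_m(\X\setminus\{y\})$ is an $F$-open neighbourhood of $y$. We claim that
\begin{equation}\label{eq:W}
x_m\to x\ \text{ and }\ x_m\in W_m(y_m)\text{ for all }m\quad\Longrightarrow\quad y_m\to x .
\end{equation}
Let $U$ be an open neighbourhood of $x$. A tail of $(x_m)$ together with $x$ is a compact subset of $U$, so $x_m\in H_m(U)$ for large $m$. If $y_m\notin U$ for such an $m$, then $x_m\in H_m(\X\setminus\{y_m\})$, contrary to assumption. This proves \eqref{eq:W}. Now choose $s_m(y)$ so that the $d$-ball of that radius about $y$ lies in $W_m(y)$, and take the generated gauge.

(a)$\Rightarrow$(c) is Theorem \ref{thm:main}(2).

(c)$\Rightarrow$(a). Given $y$ and $m$, let $S=D_m\cup\{y\}$. Since $[-1,1]^S$ is compact and $L_S$ interpolates, there is $s_m(y)>0$ such that $\abs{L_S(v,x)-v_y}<1/m$ for all $v$ whenever $d(x,y)<s_m(y)$. Let $x_m\to x$ and let $(x_m,y_m)$ be $m$-close for the generated gauge. With $S_m=D_m\cup\{y_m\}$, every $g\in C(\X,[-1,1])$ satisfies
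\[
\abs{g(y_m)-g(x_m)}\le\frac1m+\abs{L_{S_m}g(x_m)-g(x_m)}\longrightarrow0 .
\]
As $\X$ is Tychonoff, $y_m\to x$.

The implications (a)$\Rightarrow$(d)$\Rightarrow$(e) always hold, since the partial sums of a sampling formula are predictors. If $\X$ has a countable $k$-network, (e)$\Rightarrow$(a) follows from Theorem \ref{thm:one}, Corollary \ref{cor:seq} and Theorem \ref{thm:network}.

Finally, assume (e) for $\X=B_w$. Let $\Omega$ be the unit ball of $B'$ with its weak-star topology. For $\psi\in\Omega$ put $g_\psi=\tanh\circ\,\psi$, and let $h_n(\psi,x)$ be $L_ng_\psi(x)$ truncated to $[-1,1]$. Each $h_n$ is continuous on $\Omega\times(\X,d)$, and $h_n(\psi,\cdot)\to g_\psi$ compactly for each $\psi$.

For fixed $y$, dominated convergence shows that $h_n(\cdot,y)$ converges weakly in $C(\Omega)$ to $\psi\mapsto g_\psi(y)$. By Mazur's theorem, some convex combination $h$ of the $h_n$ with $n\ge m$ satisfies $\sup_\psi\abs{h(\psi,y)-g_\psi(y)}<1/m$. Since $\Omega$ is compact, there is $s_m(y)>0$ such that $\abs{h(\psi,x)-g_\psi(y)}<1/m$ for all $\psi$ whenever $d(x,y)<s_m(y)$. Let $x_m\to x$ in a compact set $K$, and let $(x_m,y_m)$ be $m$-close for the generated gauge. For every $\psi\in\Omega$,
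\[
\abs{g_\psi(y_m)-g_\psi(x_m)}\le\frac1m+\sup_{n\ge m}\,\sup_K\abs{h_n(\psi,\cdot)-g_\psi}\longrightarrow0 .
\]
Hence $y_m\to x$ weakly.
\end{proof}

Condition (b), with closed sets in place of $F$-closed sets, is the definition of a \emph{$k$-semistratifiable} space \cite{Lutzer}. This leads to a description, for all separable Banach spaces, that does not mention $F$.

\begin{corollary}
Let $B$ be a separable Banach space. Then $B_w$ has a sampling formula for some injection if and only if it is $k$-semistratifiable. In that case the injection can be defined by linear sensors.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:converse}. Conversely, the proof of \eqref{eq:W} gives weakly open sets $W_m(y)\ni y$ that satisfy \eqref{eq:W}. For each $m$, countably many of the norm-open sets
\[
W_m(c)\cap\{y;\ \norm{y-c}<1/m\},\qquad c\in B,
\]
cover $B$. Choose sensors that make all the selected sets $W_m(c)$ $F$-open. For each $y$, pick a selected centre $c_m(y)$ whose set contains $y$. Then pick $s_m(y)$ so that the $d$-ball of that radius about $y$ lies in $W_m(c_m(y))$. If $x_m\to x$ and $(x_m,y_m)$ is $m$-close for the generated gauge, then $c_m(y_m)\to x$ weakly by \eqref{eq:W}. Since $\norm{y_m-c_m(y_m)}<1/m$, the gauge is faithful.
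\end{proof}

\subsection{Spaces on which every stable architecture fails}

As in \cite[Section 5]{G}, consider a family
\[
\Phi=\bigcup_{k\in\N}\{\varphi_k(\theta);\ \theta\in\Theta_k\}\subset C(\X),\qquad\Theta_k\subset\R^k .
\]
We call it a \emph{stable architecture} if each $\varphi_k:\Theta_k\to C(\X)$ is continuous for the topology of uniform convergence on compact sets. For $\X=B_w$, these are the weakly compact sets.

\begin{theorem}\label{thm:obstruction}
Let $B$ be a separable Banach space with a closed subspace $B_0$ that contains no copy of $\ell^1$ and has a non-separable dual. For every stable architecture $\Phi$ on $B_w$, some $\psi\in B'$ lies outside the smallest sequentially closed subset of $C(B_w)$ that contains $\Phi$. For $B=C[0,1]$, this is true of the evaluation $x\mapsto x(t)$ for all but countably many $t$.
\end{theorem}

\begin{proof}
Take a countable dense subset of each $\Theta_k$. This gives a countable set $\mathcal D\subset\Phi$ such that every member of $\Phi$ is the compact limit of a sequence in $\mathcal D$. For $g\in\mathcal D$, the preimage of each rational open interval is a countable union of basic weakly open sets. Hence there are sensors for which every $g\in\mathcal D$ is $F$-continuous. By Lemma \ref{lem:cauchy}, it suffices to find $\psi\in B'$ and a weakly Cauchy sequence $(z_k)$ along which every sensor tends to $0$ but $\psi$ does not.

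Since $B_0'$ is not separable, some non-zero $\xi\in B_0''$ annihilates the restrictions of all sensors. By the Odell--Rosenthal theorem, there are $z_k\in B_0$ converging to $\xi$ in the weak-star topology. By the Hahn--Banach theorem, there is $\psi\in B'$ with $\xi(\psi|_{B_0})\ne0$.

On $C[0,1]$ the sensors are measures, which together have countably many atoms. Let $t$ be any other point and put $z_k(s)=(1-k\abs{s-t})_+$. Then $\int z_k\,d\mu\to\mu(\{t\})$ for every measure $\mu$, while $z_k(t)=1$.
\end{proof}

The James tree space \cite{James} satisfies the hypothesis with $B_0=B$. By the Banach--Mazur theorem, so does every separable space containing $C[0,1]$, with $B_0$ a copy of that space.

\begin{remark}
The normed spaces $L^\infty[0,1]$, $BV(0,1)$ and $C_b(\R)$, which are among the examples in \cite{G}, fail for a simpler reason. Each contains a uniformly separated set of cardinality $\mathfrak c$, and so carries $2^{\mathfrak c}$ continuous functions. A finitely parametrized family, stable or not, contains at most $\mathfrak c$ sequences.
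\end{remark}

\subsection{Sequential density without a sampling formula}

Our last result shows that the criteria in Corollary \ref{cor:seq} and Theorem \ref{thm:converse} differ, even for weak topologies. In particular, Theorem \ref{thm:network} fails without the $k$-network.

\begin{proposition}
There is a separable Banach space $B$ such that the networks are sequentially dense in $C(B_w)$ for suitable sensors, but $B_w$ has no sampling formula for any injection.
\end{proposition}

\begin{proof}
Let $\mathcal T$ be the tree of non-empty finite sequences of positive integers. For $x:\mathcal T\to\R$ put
\[
\norm x=\sup_{\beta\in\N^{\N}}\ \sum_{n=1}^\infty\abs{x(\beta|n)},
\]
where $\beta|n$ is the initial segment of length $n$. Let $e_t$ be the indicator of the node $t$. For a finite sequence $s$, possibly empty, let $c_s$ be the indicator of its set of children $\{s^\frown j;\,j\in\N\}$. Let $B$ be the closed span of all $e_t$ and $c_s$ in the Banach space $\{x;\,\norm x<\infty\}$.

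\emph{Sequential density.} Let $Q_k$ be multiplication by the indicator of level $k$. These projections form an unconditional Schauder decomposition of $B$. On a single level the norm is the supremum norm. So $Q_kB$ is a $c_0$-sum of copies of the space of convergent sequences, and it has a separable dual. Choose sensors that include a dense subset of $\{\psi\circ Q_k;\,\psi\in B'\}$ for every $k$.

Given $\psi\in B'$, choose $\ell_n\in Z$ with $\norm{\ell_n-\psi\circ R_n}<1/n$, where $R_n=Q_1+\dots+Q_n$. By Lemma \ref{lem:schur}, $\ell_n\to\psi$ compactly. By Theorem \ref{thm:one}, $\psi^{-1}(O)$ is exhaustible for every open $O\subset\R$.

Exhaustible open sets are clearly stable under finite intersections. They are also stable under countable unions. Indeed, suppose that $(H^k_m)_m$ exhausts $U_k$. A compact subset of $\bigcup_kU_k$ is a finite union of compact sets, each inside one $U_k$, so the sets $\bigcup_{k\le m}H^k_m$ exhaust the union. Thus every weakly open set is exhaustible, and Corollary \ref{cor:seq} applies.

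\emph{No sampling formula.} Fix any injection and any gauge. For each $s$, the vectors $e_{s^\frown j}$, $j\in\N$, are equivalent to the unit vector basis of $c_0$, so they are weakly null. Hence $d(c_s-e_{s^\frown j},c_s)\to0$ as $j\to\infty$. We can therefore choose $\beta\in\N^{\N}$ recursively so that
\[
y_m=c_{\beta|m},\qquad x_m=c_{\beta|m}-e_{\beta|(m+1)}
\]
form an $m$-close pair $(x_m,y_m)$ for every $m$.

A branch meets the support of $x_m$ only if it leaves $\beta$ exactly at level $m+1$. Consequently $\norm{\sum_m\lambda_mx_m}=\max_m\abs{\lambda_m}$ for finite sums, and $x_m\to0$ weakly. On the other hand, the bounded functional $\psi(x)=\sum_nx(\beta|n)$ satisfies $\psi(y_m)=1$ for all $m$. So the gauge is not faithful, and Theorem \ref{thm:converse} excludes a sampling formula.
\end{proof}

\end{document}
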